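# On root-n estimation of the proportion of true null hypotheses: a threshold at the Chernoff information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proportion $\theta$ of true nulls among $n$ independent testing problems whose sample sizes are observed, random and independent of the effects. The null and the alternative are separated, and the distribution of the effects is otherwise arbitrary. Let $r$ be the exponential decay rate of the tail of the sample size, and $C$ the Chernoff information between the hypotheses. Under two conditions, met by $z$-tests, binomial tests and some nonparametric tests, we prove that the minimax rate is $n^{-1/2}$ if $r<C$ and is slower by a power of $n$ if $r>C$. In the first case a locally asymptotically minimax estimator exists, provided that the hypotheses are compact in total variation and the law of the sample size is known. For $z$-tests with minimal effect $a$, we find the minimax exponent for every $r$: it is half a harmonic measure in an explicit planar domain. When the precisions of the $z$-tests are gamma distributed with shape $\alpha$ and mean $\bar s$, the parametric rate is attainable if and only if $a^2\bar s\ge 8\alpha$.

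## 1 Introduction

When thousands of hypotheses are tested together, the proportion $\theta$ of true nulls measures how much signal the experiment contains. It is also needed to run the procedure of Benjamini and Hochberg (1995) at its nominal level. Much of the theory starts from the density of the $p$-values,
$$g=\theta+(1-\theta)f, \tag{1}$$
with $f$ unknown. Nguyen and Matias (2014) asked when $\theta$ can be estimated at the parametric rate in this model. For continuous non-increasing $f$ with $f(1)=0$, they showed that the efficient information is positive if $f$ vanishes on an interval, and zero otherwise. In the first case they exhibited $\sqrt n$-consistent estimators.

The favourable case never arises for $z$-tests or $t$-tests. Their null and alternative distributions are equivalent, so $f>0$ almost everywhere, however large the effects. For two-sided $z$-tests even $\inf f$ is positive. This leaves open whether the parametric rate can be reached from the tests in common use. We show that the answer depends on a feature that (1) discards: hypotheses are tested with unequal precision, because read depths, variances or numbers of replicates vary.

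Let $\mathcal N$ (the null) and $\mathcal A$ (the alternative) be disjoint nonempty Borel sets of probability measures on a Polish space. For each $i\le n$, independently, a distribution $P_i$ is drawn from an unknown prior $\pi$ on $\mathcal T=\mathcal N\cup\mathcal A$. A sample size $N_i\in\{0,1,\dots\}$ is drawn from a law $\rho$, independently of $P_i$. We observe
$$W_i=(N_i,X_{i1},\dots,X_{iN_i}),\qquad X_{ij}\ \text{iid with law } P_i. \tag{2}$$
The target is $\theta=\theta(\pi)=\pi(\mathcal N)$. The minimax risk is
$$R_n=\inf_{\hat\theta}\sup_\pi\big(\mathbb E_\pi(\hat\theta-\theta)^2\big)^{1/2},$$
where $\pi$ ranges over all priors and $\hat\theta$ may depend on $\rho$.

Write $\bar\rho(k)=\mathbb P(N\ge k)$. Two numbers govern $R_n$:
$$r=\lim_{k\to\infty}-\frac1k\log\bar\rho(k)\in[0,\infty],\qquad C=\inf_{P\in\mathcal N,\,Q\in\mathcal A}C(P,Q).$$
Here $C(P,Q)=-\log\inf_{0<s<1}\int p^{1-s}q^s$ is the information of Chernoff (1952). We assume throughout that the limit $r$ exists.

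**Assumption 1.** We have $C>0$. For every $c<C$, there are $K<\infty$ and $\{0,1\}$-valued functions $T_k$ of $k$ observations such that $P^{\otimes k}(T_k\ne \mathbf 1_{\mathcal N}(P))\le Ke^{-ck}$ for all $P\in\mathcal T$ and $k\ge1$.

Call *arc* an exponential family $P_t(dx)=e^{t\ell(x)}P_0(dx)/M(t)$, with $M$ finite near $[0,1]$, such that $P_0\in\mathcal N$ and $P_t\in\mathcal A$ for all $t$ in some interval $[1-\eta,1]$, $\eta>0$.

**Assumption 2.** Arcs exist, and $C$ is the infimum of $C(P_0,P_1)$ over arcs.

Assumption 1 holds for all weakly compact hypotheses. Assumption 2 excludes alternatives made of a few isolated distributions. Section 4 checks both for standard tests. Our main result follows.

**Theorem 1.** *Under Assumptions 1 and 2:*

*i) If $r<C$, then $R_n\asymp n^{-1/2}$, and the efficient information for $\theta$ is bounded away from zero over all priors.*

*ii) If $r>C$, then $R_n\ge c\,n^{-1/2+\varepsilon}$ for some $c,\varepsilon>0$, and the efficient information vanishes on a set of priors that is dense in total variation.*

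*iii) If $C\le r<\infty$, then $R_n\le n^{-C/(r+C)+o(1)}$.*

Thus an exponentially small fraction of well measured hypotheses can replace the interval on which $f$ vanishes, and $C$ is the critical exponent for that fraction. For $z$-tests, Theorem 2 gives the exact exponent of $R_n$ for every $r$. Theorem 3 gives a locally asymptotically minimax estimator when $r<C$, for known $\rho$ and hypotheses that are compact in total variation.

Earlier work falls into three groups. The first uses model (1), and includes Storey (2002), Langaas et al. (2005), Celisse and Robin (2010), Patra and Sen (2016) and Gao and Roquain (2026). These procedures aim at the essential infimum of $g$, which exceeds $\theta$ when $\inf f>0$.

The second group uses the Gaussian structure of the statistics. Jin (2008) and Cai and Jin (2010) rely on characteristic functions, with logarithmic rates for smooth effect distributions. With a common variance and separated effects, the testing bounds of Carpentier and Verzelen (2019) correspond to errors that decay more slowly than any power of $n$. Our independence assumption is the one made by Stephens (2017), and gamma distributed precisions are standard since Smyth (2004).

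The third group concerns populations of coins. Lee and Kennedy (2026) obtain minimax rates for smooth mixing densities with unequal numbers of trials. The closest work is that of Lee and Valiant (2021), who estimate the fraction of coins on one side of a gap when the statistician chooses the numbers of flips. They construct an unbiased estimator of the type of a coin with bounded expected cost, so the parametric rate is known for a suitable design in that case. Here the design is given, and we determine which tail exponents allow that rate.

Several tools are borrowed. Telescoping over sample sizes comes from multilevel Monte Carlo (Giles, 2008; McLeish, 2011; Rhee and Glynn, 2015). Nacu and Peres (2005) linked exponential tails with analyticity for Bernoulli factories. The duality behind our lower bounds goes back to Donoho and Liu (1991). Polyanskiy et al. (2017) and Polyanskiy and Wu (2019) combined it with complex analysis, and found transitions between parametric and slower rates in other problems. Chebyshev-type estimators appear in Carpentier et al. (2021).

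Section 2 contains the lower bounds and Section 3 the estimators. Section 4 treats examples. Proofs are in Section 5, except for technical lemmas proved in the Appendix.

## 2 Lower bounds for the quadratic risk and efficient information

Let $G_\pi$ be the law of one observation $W$, and $G_P$ its law given $P$. For a statistic $\psi$, let $u_\psi(P)=\int\psi\,dG_P$. If $b$ is bounded and $\int b\,d\pi=0$, the submodel $t\mapsto(1+tb)\pi$ has score $\tilde b(W)=\mathbb E_\pi[b(P)\mid W]$. The efficient information $I(\pi)$ relative to these submodels satisfies
$$\frac1{I(\pi)}=\sup_b\frac{(\int_{\mathcal N}b\,d\pi)^2}{\mathbb E_\pi\tilde b^2}=\min\big\{\operatorname{Var}_\pi\psi:\ \psi\in L^2(G_\pi),\ u_\psi=\mathbf 1_{\mathcal N}\ \ \pi\text{-a.e.}\big\}, \tag{3}$$
with $0/0=0$ and $\min\emptyset=\infty$. The second equality follows from $\mathbb E_\pi(\psi\tilde b)=\int b\,u_\psi\,d\pi$ and the Riesz representation theorem (see van der Vaart, 1998, Section 25.5).

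**Proposition 1.** *We always have $R_n\ge 1/(6\sqrt n)$. If some arc satisfies $C(P_0,P_1)<r$, then:*

*i) $R_n\ge c\,n^{-1/2+\varepsilon}$ for some $c,\varepsilon>0$;*

*ii) $I(\pi)=0$ for every prior that has an atom at $P_0$ and dominates the image of Lebesgue measure on $[1-\eta,1]$ under $t\mapsto P_t$.*

The reason is that, when $r>C(P_0,P_1)$, the mean of any statistic with finite variance at both ends of the arc is analytic along the whole arc. It cannot equal $1$ at the null and $0$ on the alternative.

For Gaussian observations the region of analyticity can be computed. By *$z$-tests* we mean $\mathcal N=\{N(0,1)\}$ and $\mathcal A=\{N(\mu,1):\mu\in A\}$, where $A=[a,\infty)$ or $A=\{|\mu|\ge a\}$ for some $a>0$. Then $C=a^2/8$. For $x\ge0$, set
$$\kappa(x)=\begin{cases}x^2,&0\le x\le a/4,\\ a^2/8-(x-a/2)^2,& a/4\le x\le 3a/4,\\ (a-x)^2,&3a/4\le x\le a,\\ 0,&x\ge a.\end{cases}$$
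For $x<0$, set $\kappa(x)=x^2$ in the one-sided case and $\kappa(x)=\kappa(-x)$ in the two-sided case. Define
$$D_r=\{x+iy:\ y^2+\kappa(x)<r\},$$
$$\gamma(r)=\tfrac12\,\mathbb P\big(\text{planar Brownian motion started at }0\text{ leaves }D_r\text{ before hitting }A\big). \tag{4}$$
If $r\le a^2/8$, no path in $D_r$ joins $0$ to $A$, and $\gamma(r)=1/2$. If $a^2/8<r<\infty$, then $D_r$ is connected and $0<\gamma(r)<1/2$. Finally, $\gamma(\infty)=0$.

**Proposition 2.** *For $z$-tests, $R_n\ge n^{-\gamma(r)+o(1)}$.*

## 3 Upper bounds for the quadratic risk and efficiency

For a function $\psi$ of $k$ observations, let $\langle\psi\rangle_k$ be the average of $\psi(X_{i1},\dots,X_{ik})$ over the indices $i$ with $N_i\ge k$. It is zero if there are none.

### 3.1 A multilevel estimator

Take tests $T_k$ from Assumption 1, put $T_0=0$, and define
$$\hat\theta_{n,J}=\sum_{k=1}^J\langle T_k-T_{k-1}\rangle_k,\qquad 1\le J\le\infty.$$
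The $k$th term records how the $k$th observation changes the decision, among the hypotheses that have one. Only finitely many terms are nonzero. A change has probability about $e^{-Ck}$ at worst, and about $ne^{-rk}$ hypotheses are available to estimate it.

**Proposition 3.** *Suppose that Assumption 1 holds.*

*i) If $r<C$ and the tests have exponent $c\in(r,C)$, then $\sup_{n,\pi}n\,\mathbb E_\pi(\hat\theta_{n,\infty}-\theta)^2<\infty$. Under every prior, $\sqrt n(\hat\theta_{n,\infty}-\theta)$ has a centred, possibly degenerate, normal limit. Moreover, $\sup_\pi 1/I(\pi)<\infty$.*

*ii) If $C\le r<r'<\infty$, the tests have exponent $c\in(0,C)$ and $J=\lceil\log n/(r'+c)\rceil$, then the root mean squared error of $\hat\theta_{n,J}$ is $O(n^{-c/(r'+c)})$, uniformly in $\pi$.*

The estimator in i) does not use $\rho$. Theorem 1 follows from Propositions 1 and 3. For the density statement, mix any prior with a small multiple of one from Proposition 1 ii).

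### 3.2 A contour integral estimator for z-tests

When $r>C$, the bound of Proposition 3 ii) need not be sharp. For $z$-tests, identify $\pi$ with the law of the effect $\mu$. We show in Section 5.3 that the Stieltjes transform $\int(\zeta-\mu)^{-1}\pi(d\mu)$ can be estimated at rate $n^{-1/2}$ on $\partial D_{r'}$, for any $r'>r$. Cauchy's formula then gives an estimator of $\int u\,d\pi$ for holomorphic $u$. We choose $u$ equal to $1$ at $0$ and small on $A$.

**Proposition 4.** *Consider $z$-tests.*

*i) If $a^2/8<r<r''<\infty$, then $R_n=O(n^{-\gamma(r'')})$.*

*ii) If $\bar\rho(k)\ge c\,k^{-\beta}e^{-ka^2/8}$ for some $c,\beta>0$ and all $k\ge1$, then $R_n=O(n^{-1/2})$.*

The function $\gamma$ is continuous on $(a^2/8,\infty)$ by Lemma 3 below. Hence Propositions 1 to 4 give the following result.

**Theorem 2.** *For one-sided and two-sided $z$-tests and every $r\in[0,\infty]$,*
$$R_n=n^{-\gamma(r)+o(1)}.$$
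*Under the condition of Proposition 4 ii), $R_n\asymp n^{-1/2}$.*

**Corollary 1.** *Suppose that we observe iid pairs $(S_i,Z_i)$ with $Z_i\sim N(\mu_i,1/S_i)$, where $\mu_i$ has an unknown law on $\{0\}\cup A$. Let $S_i$ be independent of $\mu_i$ and gamma distributed with shape $\alpha$ and mean $\bar s$. The minimax risk for $\mathbb P(\mu_i=0)$ is of order $n^{-1/2}$ if and only if $a^2\bar s\ge8\alpha$. Otherwise it is $n^{-\gamma(\alpha/\bar s)+o(1)}$.*

### 3.3 Efficient estimators

Give the set of priors the weak topology, and define the local variance bound
$$V(\pi)=\inf_{U\ni\pi}\ \sup_{\pi'\in U}\frac1{I(\pi')},$$
where $U$ ranges over open sets. It equals $1/I(\pi)$ wherever $1/I$ is upper semicontinuous.

**Theorem 3.** *Suppose that $\mathcal N$ and $\mathcal A$ are compact in total variation, that $\rho$ is known and that $r<C$. Then $V$ is bounded, and every estimator sequence satisfies*
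$$\inf_{U\ni\pi}\ \liminf_{n\to\infty}\ \sup_{\pi'\in U}\ n\,\mathbb E_{\pi'}\big(\hat\theta_n-\theta(\pi')\big)^2\ \ge\ V(\pi).$$
*A single estimator sequence attains equality at every $\pi$, even with $\limsup$ in place of $\liminf$.*

**Remark 1.** Theorem 3 concerns model (2). It does not decide the conjecture of Nguyen and Matias on efficient estimation in model (1). We do not treat efficiency with unknown $\rho$, or the exact exponent for $r>C$ beyond $z$-tests. All our upper bounds use the independence of $N_i$ and $P_i$.

## 4 Examples

**Proposition 5.** *Assumption 1 holds whenever $\mathcal N$ and $\mathcal A$ are weakly compact.*

**Exponential families.** Let $\mathcal N$ and $\mathcal A$ be disjoint compact subsets of the interior of the natural parameter space of a minimal exponential family, with $\mathcal A$ the closure of its interior. Segments from $\mathcal N$ to the interior of $\mathcal A$ are arcs, and $C(P,Q)$ is continuous. Hence Theorem 1 applies. This allows nuisance parameters, as in the $t$-test of $\mu=0$ against $|\mu|\ge a\sigma$ on a compact rectangle of values of $(\mu,\sigma)$.

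**Binomial tests.** Test $p=1/2$ against $|p-1/2|\ge0.2$. Both assumptions hold, and $C\approx0.0213$. If the depth $N$ is negative binomial with size $\alpha$ and mean $m$, then $r=\log(1+\alpha/m)$. The transition occurs at $m=\alpha/(e^C-1)\approx46.4\,\alpha$.

**A nonparametric test.** Let $\mathcal N$ and $\mathcal A$ consist of all laws on $[0,1]$ with mean at most $m_0$ and at least $m_1$, where $0<m_0<m_1<1$. They are weakly compact. Replacing $X$ by a Bernoulli$(X)$ variable cannot increase Chernoff information. So $C$ is attained by the Bernoulli laws with means $m_0$ and $m_1$, and Bernoulli arcs give Assumption 2.

**$z$-tests.** The assumptions hold with $T_k=\mathbf 1\{|\bar X_k|<a/2\}$ and the arcs $N(ta',1)$, $a'>a$. In the two-sided case with $r>a^2/8$, the domain $D_r$ lies between the strips of half-widths $\sqrt{r-a^2/8}$ and $\sqrt r$. The map $z\mapsto(\tanh^2\frac{\pi a}{2b}-\tanh^2\frac{\pi z}{2b})^{1/2}$ sends the strip of half-width $b$, slit along $A$, onto a half-plane. This gives
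$$\frac1\pi\arctan\sinh\frac{\pi a}{2\sqrt r}\ \le\ \gamma(r)\ \le\ \frac1\pi\arctan\sinh\frac{\pi a}{2\sqrt{r-a^2/8}}.$$

| $r/a^2$ | exponent in Theorem 1 iii) | minimax exponent $\gamma$ (two-sided) |
|---|---|---|
| $1/8$ | $1/2$ | $1/2$ |
| $1$ | $1/9$ | between $0.369$ and $0.383$ |
| $4$ | $1/33$ | between $0.227$ and $0.231$ |

## 5 Proofs

The letter $K$ denotes finite constants that do not depend on $n$ or $k$. In upper bounds they do not depend on $\pi$ either.

### 5.1 Proofs from Section 2

We use three lemmas.

**Lemma 1.** *We have $R_n\ge1/(6\sqrt n)$. For every prior $\pi$ and every $n$, there is $\psi\in L^2(G_\pi)$ with*
$$\int|u_\psi-\mathbf 1_{\mathcal N}|\,d\pi+n^{-1/2}\|\psi\|_{L^2(G_\pi)}\le13R_n .$$

**Lemma 2.** *Let $D\subset\mathbb C$ be a domain contained in a horizontal strip.*

*i) Let $p_z$ be the densities of a one-parameter exponential family, extended holomorphically to $z\in D$, and let $r'<r$. Suppose that for each $z\in D$ there are real parameters $t_0,t_1$ and $\lambda\in[0,1]$ with*
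$$H(z):=\int\frac{|p_z|^2}{p_{t_0}^{1-\lambda}p_{t_1}^{\lambda}}\le e^{r'}.$$
*Suppose that $B(z)=(\mathbb E_{t_0}\psi^2+\mathbb E_{t_1}\psi^2)^{1/2}$ is locally bounded. Then $u(z)=\sum_k\rho(k)\int\psi(k,\cdot)\,p_z^{\otimes k}$ is holomorphic in $D$, and $|u(z)|\le(\mathbb Ee^{r'N})^{1/2}B(z)$.*

*ii) Let $E\subset D$ be a finite union of nondegenerate closed real intervals, with $0\in D\setminus E$. Let $\omega>0$ be the probability that Brownian motion from $0$ hits $E$ before leaving $D$, and $\nu$ the conditional law of the hitting point. Every bounded holomorphic $v$ on $D$ satisfies*
$$|v(0)|\le\Big(\int|v|\,d\nu\Big)^{\omega}\big(\sup_D|v|\big)^{1-\omega}.$$

For $z$-tests, let $d(\xi)$ be the distance from $\xi$ to $\{0\}\cup A$. For $\eta>0$, let $\Lambda_\eta=\{0\}\cup\{\mu\in A:|\mu|-a\in\{0,\eta,2\eta,\dots\}\}$. The next lemma describes $\kappa$ in two ways, one for each bound on $R_n$.

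**Lemma 3.** *i) For each real $x$ there are $\mu_0,\mu_1\in\Lambda_\eta$ with $|\mu_j|\le|x|+a$, and $\lambda\in[0,1]$, such that $m=(1-\lambda)\mu_0+\lambda\mu_1$ satisfies*
$$(x-m)^2+\tfrac12\lambda(1-\lambda)(\mu_1-\mu_0)^2\le\kappa(x)+\eta^2.$$

*ii) There is a continuous function $\xi=\xi(x)$ with $\frac12d(\xi)^2-(x-\xi)^2=\kappa(x)$ and $(x-\xi)^2\le\kappa(x)$.*

*iii) The function $\gamma$ is continuous on $(a^2/8,\infty]$.*

**Proof of Proposition 1.** The first claim is in Lemma 1. Fix $r'$ with $C(P_0,P_1)<r'<r$. For complex $z$ near $[0,1]$, let $s$ be the nearest point of $[0,1]$, and take $(t_0,t_1,\lambda)=(0,1,s)$. Then
$$H(z)=\frac{M(1)^s\,M(2\operatorname{Re}z-s)}{|M(z)|^2}.$$
At $z=s$ this equals $(\int p_0^{1-s}p_1^s)^{-1}\le e^{C(P_0,P_1)}$. By continuity, $M\neq0$ and $H\le e^{r'}$ on a bounded connected neighbourhood $D$ of $[0,1]$.

i) Let $\omega,\nu$ be as in Lemma 2 ii), with $E=[1-\eta,1]$. Apply Lemma 1 to the prior $(\delta_0+\delta_1+\nu)/3$ on the arc. By Lemma 2 i), the mean function $u$ of the resulting $\psi$ is holomorphic in $D$, and
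$$|u(0)-1|\le KR_n,\qquad\int|u|\,d\nu\le KR_n,\qquad\sup_D|u|\le K\sqrt n\,R_n. \tag{5}$$
Lemma 2 ii) gives $1-KR_n\le KR_n\,n^{(1-\omega)/2}$. Therefore
$$R_n\ge c\,n^{-(1-\omega)/2}. \tag{6}$$

ii) Suppose that $I(\pi)>0$, and take $\psi$ from (3). Then $\mathbb E_0\psi^2<\infty$ and $u_\psi(P_0)=1$. For almost every $t\in[1-\eta,1]$, we also have $\mathbb E_t\psi^2<\infty$ and $u_\psi(P_t)=0$. Choose such a point $t_1>1-\eta$, close enough to $1$ that $C(P_0,P_{t_1})<r$. The first paragraph, applied to the subarc $[0,t_1]$, and Lemma 2 i) show that $t\mapsto u_\psi(P_t)$ is analytic near $[0,t_1]$. It vanishes on a set of positive measure, hence at $0$. This is a contradiction. ∎

**Proof of Proposition 2.** For $r\le a^2/8$, use Lemma 1. Otherwise choose $r'>a^2/8$ and $\eta>0$ with $r'+\eta^2<r$. In Lemma 2 ii), take $D=D_{r'}$ and $E=A$, so that $1-\omega=2\gamma(r')$. Apply Lemma 1 to
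$$\pi=\tfrac12\nu+\tfrac12\sum_{\mu\in\Lambda_\eta}w_\mu\delta_\mu,\qquad w_\mu\propto(1+\mu^2)^{-1}.$$
The resulting $\psi$ satisfies $\mathbb E_\mu\psi^2\le K(1+\mu^2)nR_n^2$ for $\mu\in\Lambda_\eta$.

For $z=x+iy\in D_{r'}$, take $\mu_0,\mu_1,\lambda$ from Lemma 3 i). A Gaussian integral gives
$$\log H(z)=|z-m|^2+\tfrac12\lambda(1-\lambda)(\mu_1-\mu_0)^2\le y^2+\kappa(x)+\eta^2<r'+\eta^2 .$$
By Lemma 2 i), the mean function $u$ is holomorphic in $D_{r'}$, with $|u(z)|\le K(1+|x|)\sqrt n\,R_n$. Hence $e^{-z^2}u(z)$ satisfies (5), and (6) gives $R_n\ge c\,n^{-\gamma(r')}$. Let $r'\uparrow r$ and use Lemma 3 iii). ∎

### 5.2 Proofs from Sections 3.1, 3.3 and 4

**Lemma 4.** *Let $\psi$ be a complex function of $k$ observations, with mean $v(P)$ and $\sup_{P\in\mathcal T}\mathbb E_P|\psi|^2\le\sigma^2$. Then*
$$\mathbb E_\pi\Big|\langle\psi\rangle_k-\int v\,d\pi\Big|^2\le\frac{3\sigma^2}{n\bar\rho(k)}.$$

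**Proof of Proposition 3.** Let $\Delta_k=T_k-T_{k-1}$ and $m_k=\int\mathbb E_P\Delta_k\,\pi(dP)$. If $\Delta_k\ne0$ and $k\ge2$, one of the two tests errs. Hence $\mathbb E_P\Delta_k^2\le Ke^{-ck}$. Also $|\sum_{k\le J}m_k-\theta|\le Ke^{-cJ}$. Lemma 4 and Minkowski's inequality give
$$\|\hat\theta_{n,J}-\theta\|_2\le Ke^{-cJ}+\frac K{\sqrt n}\sum_{k\le J}\Big(\frac{e^{-ck}}{\bar\rho(k)}\Big)^{1/2}. \tag{7}$$
In case ii), the sum is at most $Ke^{(r'-c)J/2}$. Both terms are then $O(n^{-c/(r'+c)})$.

In case i), the series in (7) converges, which proves the risk bound. For fixed $k$, the law of large numbers for $\#\{i:N_i\ge k\}$ gives
$$\sqrt n\,(\langle\Delta_k\rangle_k-m_k)=n^{-1/2}\sum_i\chi_k(W_i)+o_{\mathbb P}(1),\qquad\chi_k=\frac{(\Delta_k-m_k)\mathbf 1\{N\ge k\}}{\bar\rho(k)}.$$
The left side and $\chi_k$ both have $L^2$ norms that are summable in $k$, uniformly in $n$. So the expansion can be summed over $k$, and the central limit theorem applies to $\sum_k\chi_k$.

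Finally, $\psi=\sum_k\Delta_k\mathbf 1\{N\ge k\}/\bar\rho(k)$ converges in $L^2(G_P)$, with norm bounded uniformly in $P$. Its mean is $\lim_k\mathbb E_PT_k=\mathbf 1_{\mathcal N}(P)$. By (3), $1/I$ is bounded. ∎

**Proof of Proposition 5.** This is the usual combination of pairwise tests (see Goldenshluger et al., 2015). Fix $P\in\mathcal N$, $Q\in\mathcal A$ and $c<C(P,Q)$. Choose $s\in(0,1)$ with $\int p^{1-s}q^s<e^{-c}$. Truncate $\log(q/p)$ and approximate it in $L^1(P+Q)$ by continuous functions with the same bound. This gives a bounded continuous $\ell$ with
$$\int e^{s\ell}\,dP<e^{-c},\qquad\int e^{-(1-s)\ell}\,dQ<e^{-c}.$$
These inequalities persist on weak neighbourhoods $U\ni P$ and $U'\ni Q$. By Hölder's inequality, $C(\cdot,\cdot)>c$ on $U\times U'$. Thus $C(\cdot,\cdot)$ is lower semicontinuous, and $C>0$ by compactness. By Markov's inequality, the test that accepts the null when $\sum_{j\le k}\ell(X_j)\le0$ errs with probability at most $e^{-ck}$ on $U$ and on $U'$.

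Now fix $c<C$. For each $P$, cover $\mathcal A$ by finitely many sets $U'$ and intersect the corresponding sets $U$. Then cover $\mathcal N$ by finitely many such intersections. We obtain finitely many finite groups of tests. Let $T_k=1$ if all the tests of at least one group accept. A union bound shows that $T_k$ errs with probability at most $Ke^{-ck}$. ∎

**Proof of Theorem 3.** Propositions 5 and 3 give $v^*=\sup1/I<\infty$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21) bounds below by $1/I(\pi')$ the limiting maximal normalised risk over the priors $(1+b/\sqrt n)\pi'$, after a supremum over finite sets of directions $b$. For $\pi'\in U$ these priors eventually lie in $U$. This proves the lower bound.

*Step 1: a metric.* The map $P\mapsto G_P$ is continuous in total variation on the compact set $\mathcal T$. By a partition of unity, $\pi\mapsto G_\pi$ is continuous from the weak topology to total variation. The functional $\theta$ is continuous as well.

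Choose a countable class of continuous functions, bounded by $1$, that separates probability measures. Enumerate as $h_1,h_2,\dots$ the statistics $\mathbf 1\{N\ge k\}\prod_{l\le k}f_l(X_l)$, with the $f_l$ in this class. Since $r<\infty$, every $\bar\rho(k)$ is positive. By the Stone–Weierstrass theorem, the means of the $h_j$ separate priors. Hence
$$\operatorname{dist}(\pi,\pi')=\sum_{j\ge1}2^{-j}\,|G_\pi h_j-G_{\pi'}h_j|\le2$$
metrises the compact set of priors. Its balls are convex.

*Step 2: one statistic for each ball.* Let $U$ be an open ball with centre $\pi^*$ and radius $2\varepsilon\le2$, and let $v=\sup_U1/I$. We construct $\psi_U$ such that
$$\mathbb E_\pi\psi_U=\theta(\pi)\ \text{ and }\ \mathbb E_\pi\psi_U^2\le\frac{2(v^*+1)}\varepsilon\ \text{ for all }\pi,\qquad\operatorname{Var}_\pi\psi_U\le v\ \text{ for }\pi\in U. \tag{8}$$
Let $(\pi_i)$ be dense in $U$, and let $\sigma_m$ be the average of $\pi_1,\dots,\pi_m$. Let $\Psi_m$ be the convex set in (3) for the prior $\sigma_m$. It is the same set for every mixture $\pi_w=\sum_{i\le m}w_i\pi_i$ with positive weights. Since $\pi_w\in U$,
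$$\inf_{\psi\in\Psi_m}\sum_iw_i\operatorname{Var}_{\pi_i}\psi\ \le\ \inf_{\psi\in\Psi_m}\operatorname{Var}_{\pi_w}\psi\ \le\ v .$$
The bound on the left side extends to all $w$ in the simplex, by mixing $w$ with a little of the uniform weights. By the minimax theorem, there is $\psi_m\in\Psi_m$ with $\operatorname{Var}_{\pi_i}\psi_m\le v+1/m$ for all $i\le m$.

A diagonal subsequence of $(\psi_m)$ converges weakly in every $L^2(G_{\sigma_l})$. The limits are consistent, so they define one function $\psi_U$. It satisfies $\mathbb E_{\pi_i}\psi_U=\theta(\pi_i)$ and $\operatorname{Var}_{\pi_i}\psi_U\le v$ for all $i$. These properties extend to $U$ by continuity in total variation: truncate $\psi_U^2$ for the second moment, and use uniform integrability for the mean. For any prior $\pi$, the mixture $(1-\varepsilon/2)\pi^*+(\varepsilon/2)\pi$ lies in $U$. Linearity gives the rest of (8).

*Step 3: the estimator.* Let $m=\lceil\sqrt n\rceil$ and $\varepsilon=n^{-1/10}$, and fix a finite $\varepsilon$-net of priors. Extend $\operatorname{dist}$ to the empirical measure $\hat G$ of $W_1,\dots,W_m$ by the same formula. Let $U$ be the ball of radius $2\varepsilon$ around a net point nearest to $\hat G$. Let $\tilde\theta_n$ be the average of $\psi_U(W_i)$ over $i>m$.

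We have $\mathbb E_\pi\operatorname{dist}(\hat G,\pi)\le m^{-1/2}$. So, except with probability $2/(\varepsilon\sqrt m)$, this distance is below $\varepsilon/2$, and then $\pi\in U$. Conditioning on $\hat G$ and using (8), we get
$$(n-m)\,\mathbb E_\pi(\tilde\theta_n-\theta)^2\le\sup_{\operatorname{dist}(\pi',\pi)<4\varepsilon}\frac1{I(\pi')}+\frac{4(v^*+1)}{\varepsilon^2\sqrt m}$$
for every $\pi$. The last term tends to zero, and the theorem follows. ∎

### 5.3 Proofs from Section 3.2

**Lemma 5.** *Consider $z$-tests. Let $w$ be entire with $|w(x+iy)|\le Be^{3y^2/2}$, let $\xi\in\mathbb R$, and let $k\ge0$ be an integer. Then $\int w(\mu)e^{-k(\mu-\xi)^2/2}\,\pi(d\mu)$ has an estimator $\langle\psi\rangle_{k+5}$ with root mean squared error at most*
$$\frac{4B\,(k+1)^{1/4}\,e^{-kd(\xi)^2/4}}{\sqrt{n\,\bar\rho(k+5)}}.$$

**Proof of Proposition 4 i).** Fix $r'\in(r,r'')$. Let $\Gamma=\partial D_{r'}$, positively oriented. It consists of one or two $C^1$ curves, which are horizontal outside a compact set.

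*Step 1: the Stieltjes transform on $\Gamma$.* Let $\zeta=x+iy\in\Gamma$, and take $\xi=\xi(x)$ from Lemma 3 ii). Then
$$\operatorname{Re}(\zeta-\xi)^2=\tfrac12d(\xi)^2-r',\qquad|\zeta-\xi|^2\le r'. \tag{9}$$
Put $q(z)=\frac12[(z-\xi)^2-(\zeta-\xi)^2]$ and $w(z)=(1-e^{-q(z)})/(\zeta-z)$. The function $w$ is entire, and $|w(z)|\le Ke^{(\operatorname{Im}z)^2/2}$ uniformly in $\zeta\in\Gamma$. This follows from (9) when $|z-\zeta|\ge1$, and from the maximum principle otherwise.

For $\mu\in\{0\}\cup A$, (9) gives $\operatorname{Re}q(\mu)\ge r'/2$. Hence, uniformly in such $\mu$,
$$\frac1{\zeta-\mu}=\sum_{k\ge0}e^{k(\zeta-\xi)^2/2}\,w(\mu)\,e^{-k(\mu-\xi)^2/2}.$$
Apply Lemma 5 to the $k$th term. By (9), we may take $B=Ke^{kd(\xi)^2/4-kr'/2}$. The sum $\hat S(\zeta)$ of these estimators has finitely many nonzero terms and is continuous in $\zeta$. Since $r'>r$,
$$\sup_{\zeta\in\Gamma}\Big\|\hat S(\zeta)-\int\frac{\pi(d\mu)}{\zeta-\mu}\Big\|_2\le\frac K{\sqrt n}\sum_{k\ge0}\frac{(k+1)^{1/4}e^{-kr'/2}}{\sqrt{\bar\rho(k+5)}}\le\frac K{\sqrt n}. \tag{10}$$

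*Step 2: a Chebyshev function.* Let $D=D_{r''}$, and let $h(z)$ be the probability that Brownian motion from $z$ leaves $D$ before hitting $A$. The function $h$ is harmonic in $D\setminus A$, symmetric under conjugation, and tends to $0$ at every point of $A$. Also $h(0)=2\gamma(r'')$.

The set $D\setminus A$ consists of two simply connected halves joined along one real interval, so it is simply connected. Hence there is a holomorphic function $\Phi=h+i\tilde h$ on it with $\tilde h(0)=0$. By symmetry, $\Phi$ is real on that interval.

For $L>0$, the function $\cosh(L\Phi)$ has imaginary part $\sinh(Lh)\sin(L\tilde h)$. This tends to $0$ at every real point of $D$, which is all that the reflection principle requires (Rudin, 1987, Theorem 11.14). So $\cosh(L\Phi)$ extends holomorphically from the upper half of $D$ to $D$. Since $|\cosh(L\Phi)|\le\cosh(Lh)$, the extension is bounded by $1$ on $A$ and by $e^L$ on $D$. Thus
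$$u(z)=e^{-z^2}\,\frac{\cosh(L\Phi(z))}{\cosh(Lh(0))}$$
satisfies
$$u(0)=1,\qquad\sup_A|u|\le2e^{-Lh(0)},\qquad|u(x+iy)|\le Ke^{-x^2}e^{L(1-h(0))}\ \text{ on }D. \tag{11}$$

*Step 3: the estimator.* By the decay in (11), Cauchy's formula for $u$ holds on the unbounded contour $\Gamma$. Define
$$\hat\theta=\operatorname{Re}\frac1{2\pi i}\int_\Gamma u(\zeta)\hat S(\zeta)\,d\zeta .$$
By (11), the prior mean of $u$ differs from $\theta$ by at most $2e^{-Lh(0)}$. Fubini's theorem, (10), (11) and Minkowski's integral inequality give
$$\|\hat\theta-\theta\|_2\le2e^{-Lh(0)}+Kn^{-1/2}e^{L(1-h(0))}.$$
With $L=\frac12\log n$, this is $O(n^{-\gamma(r'')})$. ∎

**Proof of Proposition 4 ii).** Fix an integer $m>\beta/2+1$, and let
$$u_+(\mu)=e^{-\mu^2/2}\,(a/2+\mu)^{2m-1}\,|\mu-a/2|^{2m-1}.$$
The sum $u_+(\mu)+u_+(-\mu)$ vanishes for $|\mu|\ge a/2$ and is positive at $0$. Its prior mean is therefore a known nonzero multiple of $\theta$. Since $d(\pm a/2)=a/2$, the two terms can be treated alike, and we consider $u_+$.

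Let $e_m(x)=\sum_{l<m}(-x)^l/l!$. Scaling and $m$ integrations by parts give a finite constant $c_m\neq0$ such that, for real $t$,
$$|t|^{2m-1}=c_m\int_0^\infty s^{-m-1/2}\big[e^{-st^2/2}-e_m(st^2/2)\big]\,ds.$$
Splitting the integral at $1$ yields
$$|t|^{2m-1}=E_m(t)+c_m\int_1^\infty s^{-m-1/2}e^{-st^2/2}\,ds,$$
where $E_m$ is entire. By Taylor's formula, $|E_m(z)|\le K(1+|z|)^{2m}e^{(\operatorname{Im}z)^2/2}$.

Cut the last integral at the integers. We obtain $u_+(\mu)=\sum_{k\ge0}w_k(\mu)e^{-k(\mu-a/2)^2/2}$, where
$$w_k(z)=e^{-z^2/2}(a/2+z)^{2m-1}\times\begin{cases}E_m(z-a/2),&k=0,\\ c_m\int_0^1(k+s)^{-m-1/2}e^{-s(z-a/2)^2/2}\,ds,&k\ge1.\end{cases}$$
These functions are entire, with $|w_k(x+iy)|\le K(k+1)^{-m-1/2}e^{3y^2/2}$. By Lemma 5, the total error in estimating $\int u_+\,d\pi$ is at most
$$\frac K{\sqrt n}\sum_{k\ge0}\frac{(k+1)^{-m-1/4}e^{-ka^2/16}}{\sqrt{\bar\rho(k+5)}}\le\frac K{\sqrt n}\sum_{k\ge0}(k+1)^{-m-1/4+\beta/2}=O(n^{-1/2}).\qquad∎$$

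**Proof of Corollary 1.** From $(S,Z)$ one can simulate $\lfloor S\rfloor$ iid $N(\mu,1)$ observations: add noise to $Z$, then draw a sample given its mean. Conversely, from $N=\lceil S\rceil$ observations one can simulate $(S,Z)$: draw $S$ given $N$, then add noise to the sample mean. Randomisation does not reduce quadratic risk. So the minimax risk lies between those of model (2) with $N=\lceil S\rceil$ and with $N=\lfloor S\rfloor$. In both, $\bar\rho(k)\asymp k^{\alpha-1}e^{-k\alpha/\bar s}$, and Theorem 2 applies. ∎

## References

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Cai, T. T. and J. Jin (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* 38.

Carpentier, A., S. Delattre, E. Roquain and N. Verzelen (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49.

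Carpentier, A. and N. Verzelen (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.

Celisse, A. and S. Robin (2010). A cross-validation based estimation of the proportion of true null hypotheses. *J. Statist. Plann. Inference* 140.

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23.

Donoho, D. L. and R. C. Liu (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* 19.

Gao, Z. and E. Roquain (2026). On min-Storey estimators for multiple testing and conformal novelty detection. arXiv:2603.17984.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56.

Goldenshluger, A., A. Juditsky and A. Nemirovski (2015). Hypothesis testing by convex optimization. *Electron. J. Stat.* 9.

Jin, J. (2008). Proportion of non-zero normal means. *J. R. Stat. Soc. B* 70.

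Langaas, M., B. H. Lindqvist and E. Ferkingstad (2005). Estimating the proportion of true null hypotheses, with application to DNA microarray data. *J. R. Stat. Soc. B* 67.

Lee, J. and E. H. Kennedy (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lee, J. C. H. and P. Valiant (2021). Uncertainty about uncertainty: optimal adaptive algorithms for estimating mixtures of unknown coins. *Proc. SODA*; arXiv:1904.09228.

McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.

Nacu, Ş. and Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15.

Nguyen, V. H. and C. Matias (2014). On efficient estimators of the proportion of true null hypotheses in a multiple testing setup. *Scand. J. Stat.* 41; arXiv:1205.4097.

Patra, R. K. and B. Sen (2016). Estimation of a two-component mixture model with applications to multiple testing. *J. R. Stat. Soc. B* 78.

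Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *Proc. COLT*.

Polyanskiy, Y. and Y. Wu (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rhee, C.-H. and P. W. Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. *Stat. Appl. Genet. Mol. Biol.* 3.

Stephens, M. (2017). False discovery rates: a new deal. *Biostatistics* 18.

Storey, J. D. (2002). A direct approach to false discovery rates. *J. R. Stat. Soc. B* 64.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

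## Appendix. Proofs of technical lemmas

### A.1 Proof of Lemma 1

Write $\|\cdot\|$ for the norm of $L^2(G_\pi)$, and put $\epsilon=n^{-1/2}$. Let $|b|\le1$, $\int b\,d\pi=0$ and $\|\tilde b\|\le\epsilon$, and set $\pi_b=(1+b)\pi$. The likelihood ratio of $G_{\pi_b}^{\otimes n}$ to $G_\pi^{\otimes n}$ has second moment $(1+\|\tilde b\|^2)^n\le e$. For any estimator,
$$|\theta(\pi_b)-\theta(\pi)|\le\mathbb E_{\pi_b}|\hat\theta-\theta(\pi_b)|+\mathbb E_{\pi_b}|\hat\theta-\theta(\pi)|.$$
The Cauchy–Schwarz inequality gives $|\int_{\mathcal N}b\,d\pi|\le(1+\sqrt e)R_n\le3R_n$. Taking $\theta(\pi)=1/2$ and $b=\epsilon(2\cdot\mathbf 1_{\mathcal N}-1)$ shows that $\epsilon\le6R_n$.

Now drop the centring condition. The mean $\bar b=\int b\,d\pi$ satisfies $|\bar b|\le\|\tilde b\|\le\epsilon$. Applying the previous bound to $(b-\bar b)/2$ gives $\int_{\mathcal N}b\,d\pi\le6R_n+\epsilon\le12R_n$.

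Consider
$$F(b,\psi)=\int b\,(\mathbf 1_{\mathcal N}-u_\psi)\,d\pi+\epsilon\|\psi\|.$$
It is affine and weakly continuous in $b$ on the weakly compact convex set $\{|b|\le1\}\subset L^2(\pi)$. It is convex and continuous in $\psi$. By the minimax theorem of Sion (1958), $\inf_\psi\sup_bF=\sup_b\inf_\psi F$. The inner infimum on the right is $\int_{\mathcal N}b\,d\pi$ if $\|\tilde b\|\le\epsilon$, and $-\infty$ otherwise. So both sides are at most $12R_n$. Finally, $\sup_bF(b,\psi)$ is the expression in the lemma. ∎

### A.2 Proof of Lemma 2

i) We have $(p_{t_0}^{1-\lambda}p_{t_1}^\lambda)^{\otimes k}\le p_{t_0}^{\otimes k}+p_{t_1}^{\otimes k}$. By the Cauchy–Schwarz inequality,
$$\sum_k\rho(k)\int|\psi(k,\cdot)|\,|p_z^{\otimes k}|\le B(z)\Big(\sum_k\rho(k)H(z)^k\Big)^{1/2}\le B(z)\,(\mathbb Ee^{r'N})^{1/2}.$$
This is finite because $r'<r$. The integrand is holomorphic in $z$, and its $L^1$ norm is locally bounded. Its mean modulus over a small disc provides a local dominating function. So $u$ is holomorphic.

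ii) For $\delta>0$, the function $\log(|v|+\delta)$ is bounded and subharmonic. Along Brownian motion, up to the exit from $D\setminus E$, it is a bounded submartingale. Hence
$$\log(|v(0)|+\delta)\le\omega\int\log(|v|+\delta)\,d\nu+(1-\omega)\log(\sup_D|v|+\delta).$$
Apply Jensen's inequality and let $\delta\to0$. ∎

### A.3 Proof of Lemma 3

For $x\ge0$, parts i) and ii) are checked by substituting the following values.

| range of $x$ | $(\mu_0,\mu_1)$ | $\lambda$ | $\xi$ |
|---|---|---|---|
| $[0,a/4]$ | $(0,0)$ | $0$ | $2x$ |
| $[a/4,3a/4]$ | $(0,a)$ | $2x/a-1/2$ | $a/2$ |
| $[3a/4,a]$ | $(a,a)$ | $0$ | $2x-a$ |
| $[a,\infty)$ | both equal to $\max(\Lambda_\eta\cap[a,x])$ | $0$ | $x$ |

For $x<0$, use symmetry in the two-sided case and the first row in the one-sided case.

iii) Let $\varphi(x+iy)=y^2+\kappa(x)$. Let $\tau_r$ be the first time at which $\varphi$ reaches $r$ along the Brownian path, and $\sigma$ the hitting time of $A$. Then $\sigma<\infty$ almost surely, and $\sigma\ne\tau_r$ because $\varphi=0$ on $A$. Since $2\gamma(r)=\mathbb P(\tau_r<\sigma)$, it suffices to show that $\tau_{r'}\to\tau_r$ almost surely as $r'\to r$.

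For $r'\uparrow r\le\infty$, this follows from continuity of the paths. For $r'\downarrow r>a^2/8$, note that $\varphi$ is $C^1$ and that its only critical values are $0$ and $a^2/8$. So every point of $\{\varphi=r\}$ is the vertex of a truncated open cone contained in $\{\varphi>r\}$. By the strong Markov property and Blumenthal's zero-one law, the path enters $\{\varphi>r\}$ immediately after $\tau_r$. ∎

### A.4 Proof of Lemma 4

Let $n_k=\#\{i:N_i\ge k\}$, a binomial variable with parameters $n$ and $p=\bar\rho(k)$. Condition on the sample sizes. By their independence from the $P_i$, the mean squared error is at most $\sigma^2/n_k$ if $n_k>0$, and at most $\sigma^2$ otherwise. Now
$$\mathbb E\frac{\mathbf 1\{n_k>0\}}{n_k}\le2\,\mathbb E\frac1{n_k+1}\le\frac2{np},\qquad\mathbb P(n_k=0)\le e^{-np}\le\frac1{np}.\qquad∎$$

### A.5 Proof of Lemma 5

Let $\bar X$ be the mean of the first $4$ observations and $\bar X'$ the mean of the next $k+1$. With an auxiliary variable $Y\sim N(0,1/4)$, put
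$$\psi_1=\mathbb E_Y\,w(\bar X+iY),\qquad\psi_2=\sqrt{k+1}\,\exp\big(-\tfrac12k(k+1)(\bar X'-\xi)^2\big).$$
We have $|\psi_1|\le B\,\mathbb Ee^{3Y^2/2}=2B$. The law of $\bar X+iY$ is invariant under rotations about $\mu$, so the mean value property gives $\mathbb E_\mu\psi_1=w(\mu)$.

A Gaussian integral gives $\mathbb E_\mu\psi_2=e^{-k(\mu-\xi)^2/2}$. Since $0\le\psi_2\le\sqrt{k+1}$, we get $\mathbb E_\mu\psi_2^2\le\sqrt{k+1}\,e^{-kd(\xi)^2/2}$ for $\mu\in\{0\}\cup A$. The two statistics are independent given $\mu$. Apply Lemma 4 to $\psi=\psi_1\psi_2$, noting that $\sqrt{12}\le4$. ∎
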